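\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\title{When Stochastic Constraints Cost $\eps^{-5}$ Samples:\\ Tight Bounds for Penalty Oracles and Conditional Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With variance reduction, the quadratic penalty method finds an $\eps$-stationary point of a nonconvex problem with stochastic equality constraints from $\widetilde O(\eps^{-5})$ samples, whereas $O(\eps^{-3})$ suffice without constraints. We show that this gap cannot be closed in two settings. In the first, the constraints are seen through stochastic gradients of a smooth penalty term that satisfies a Polyak--{\L}ojasiewicz inequality, as in simple bilevel optimization. The optimal complexity is $\Theta(\eps^{-5})$, and $\Theta(\eps^{-7})$ without mean-square smoothness. In the second, each call samples the value and gradient of one among arbitrarily many smooth constraints. Over problems with a given multiplier bound, the optimal complexity is again $\Theta(\eps^{-5})$. When the regularity constant is also held fixed, we give a single-loop method with complexity $O(\eps^{-3})$ for any number of constraints, even infinitely many. For inequality constraints, the $\Omega(\eps^{-5})$ bound persists under a uniform Mangasarian--Fromovitz condition. The lower bounds hold for all randomized algorithms and use a known linear objective.
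\end{abstract}

\section{Introduction}
A classical way to handle constraints is to add a large multiple of their squared violation to the objective. We study the cost of doing so when the constraints can only be sampled. Our template is
\begin{equation}\label{eq:template}
\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)=0,
\end{equation}
where $X\subseteq\R^d$ is closed and convex, $f$ is smooth, and $g\ge0$ is a smooth measure of violation. Neither function need be convex.

For $g=\frac12\|c\|^2$ with $c$ an expectation, Alacaoglu and Wright~\cite{AW} proved that a single-loop penalty method needs $\widetilde O(\eps^{-5})$ samples. Their method keeps no estimate of $c$ and no multipliers. It multiplies two independent samples to estimate $\nabla g$ and uses nothing else about the constraints. It therefore still applies when $g$ is given directly, or when there are too many constraints to keep a variable for each. We show that its exponent is optimal in both situations, and identify conditions under which it can be beaten.

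\paragraph{Three cases.}
\begin{enumerate}
\item[I.] Only stochastic gradients of $f$ and $g$ are available. Problem~\eqref{eq:template} is then the stochastic simple bilevel problem of minimizing $f$ over the minimizers of $g$.
\item[II.] The constraints are indexed by a random variable $z$:
\[
c(x,z):=\E_\zeta[\tilde c(x,z,\zeta)]=0\quad\text{for almost every }z.
\]
We write $\|c(x)\|^2=\E_z[c(x,z)^2]$ and $g=\frac12\|c\|^2$. If $z$ is uniform on $\{1,\dots,m\}$, this is the problem of~\cite{AW} for the constraint map divided by $\sqrt m$. A general $z$ gives conditional moment constraints, such as instrumental variable restrictions~\cite{NP} and Bellman equations~\cite{Baird}.
\item[III.] The constraints are $c(x,z)\le0$ for almost every $z$.
\end{enumerate}
Sections~\ref{sec:I}, \ref{sec:II} and~\ref{sec:III} treat these cases in turn.

\paragraph{First-order stationarity.} We measure the error of $x\in X$ by
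\begin{align*}
\err(x)&=\sqrt{2g(x)}+\inf_{\lambda\in\R}\dist\big(\nabla f(x)+\lambda\nabla g(x),-N_X(x)\big)&&\text{in (I)},\\
\err(x)&=\|c(x)\|+\inf_{\lambda\in L^2}\dist\big(\nabla f(x)+\E_z[\lambda(z)\nabla c(x,z)],-N_X(x)\big)&&\text{in (II)}.
\end{align*}
The first asks for a nearly feasible, nearly stationary point of some penalty function. The second is the usual KKT error. In (III) we replace $\|c\|$ by $\|c_+\|$, require $\lambda\ge0$, and add $\E_z[\lambda(z)|c(x,z)|]$ inside the infimum. An output $\bar x$ is \emph{$\eps$-stationary} if $\E\err(\bar x)\le\eps$. In the upper bounds we prove $\E\err(\bar x)=O(\eps)$, which is equivalent after rescaling $\eps$.

\paragraph{Oracle model.} Call a random map $\tilde\Phi$ an \emph{$L$-estimator} of $\Phi$ if, on $X$,
\[
\E\tilde\Phi(x)=\Phi(x),\qquad \E\|\tilde\Phi(x)-\Phi(x)\|^2\le L^2,\qquad \E\|\tilde\Phi(x)-\tilde\Phi(x')\|^2\le L^2\|x-x'\|^2.
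\]
With $0<\delta\le1\le L$, we use the following assumptions on $X$:
\begin{align}
&|f|\le L,\quad \|\nabla f\|\le G\le L,\quad \tilde\nabla f\text{ is an $L$-estimator of }\nabla f;\tag{A1}\label{A1}\\
&g\le L,\quad \tilde\nabla g\text{ is an $L$-estimator of }\nabla g;\tag{A2}\label{A2}\\
&\text{for each $z$, $\tilde c$ and $\tilde\nabla c$ are $L$-estimators of $c(\cdot,z)$ and $\nabla c(\cdot,z)$, bounded by $L$};\tag{A3}\label{A3}\\
&\dist(\nabla g(x),-N_X(x))\ge\delta\sqrt{2g(x)}.\tag{A4}\label{A4}
\end{align}
Assumption~\eqref{A4} is the regularity condition of~\cite{AW}, written as a Polyak--{\L}ojasiewicz inequality. It makes $G/\delta$ a bound on the multiplier $\rho c(x)$ at any stationary point of $f+\rho g$.

One \emph{call} draws a fresh sample and evaluates it at up to $q$ points of $X$. Our algorithms use $q=2$, and the lower bounds allow any $q\le1/\eps$. In (II) and (III) a constraint call concerns a single index $z$. The algorithm may draw this index at random or choose it freely, and may return to it as often as it likes.

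\paragraph{Algorithmic Approaches and Contributions.} The results are summarized below. No limit is placed on the number of constraints.
\begin{center}\small
\begin{tabular}{llccl}
\hline
Problem & Class & Lower bound & Upper bound & Theorem\\\hline
(I) & $\delta$ fixed & $\eps^{-5}$ & $\eps^{-5}$ & \ref{th:I}\\
(I) & $\delta$ fixed, no mean-square smoothness & $\eps^{-7}$ & $\eps^{-7}$ & \ref{th:seven}\\
(II) & $G/\delta$ fixed & $\eps^{-5}$ & $\eps^{-5}$ & \ref{th:II}\\
(II) & $\delta$ fixed & $\eps^{-3}$ (unconstrained,~\cite{Arj}) & $\eps^{-3}$ & \ref{th:fast}\\
(III) & uniform Mangasarian--Fromovitz & $\eps^{-5}$ & not determined & \ref{th:III}\\\hline
\end{tabular}
\end{center}
The new results are the four lower bounds above $\eps^{-3}$ and the upper bound in the fourth row. The other upper bounds are standard penalty estimates, which we prove in order to track their dependence on $\delta$.

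The $\Omega(\eps^{-5})$ bounds share one mechanism. A descent path has about $1/\eps$ stages, and the direction of each stage is invisible until a query contains that stage's key. The constraints encode the current key, and learning it takes about $\eps^{-4}$ samples.

\subsection{Related Works}
\paragraph{Problem (I).} Stationarity with a scalar multiplier is used for nonconvex simple bilevel problems in~\cite{Cao}. Kwon et al.~\cite{KKWN} obtain the exponents $7$ and $5$ for a penalty formulation of general bilevel problems under an error bound. For hypergradients with a strongly convex lower level and bounded variance, $\Omega(\eps^{-6})$ is proved in~\cite{KKL} for a restricted oracle and in~\cite{GWY} for the standard one. We borrow from~\cite{KKL} the idea of placing a hard function in the lower-level solution map and cutting off its influence away from that map.

\paragraph{Problems (II) and (III).} The exponent $5$ was obtained independently in~\cite{Li} with a double loop. For deterministic constraints, Lu, Mei and Xiao~\cite{LMX} reach $\widetilde O(\eps^{-3})$ under~\eqref{A4}. Cui et al.~\cite{Cui} reach $O(\eps^{-3})$ for finitely many stochastic constraints, assuming a strong linear independence condition and Lipschitz second derivatives. Theorem~\ref{th:fast} needs none of these three restrictions. Penalties for conditional constraints are instances of conditional stochastic optimization~\cite{Hu}, and the two-sample gradient appears already in~\cite{Baird}. We know of no earlier lower bound above $\eps^{-3}$ for the problem classes considered here under mean-square smoothness.

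\paragraph{Techniques.} Our chain follows Carmon et al.~\cite{CDHS}. The smooth indicator of progress, and the rare revelation of coordinates in Theorem~\ref{th:seven}, come from Arjevani et al.~\cite{Arj}. The estimator recursion is STORM~\cite{CO}. Keeping separate variance-reduced estimates of an inner map and its Jacobian is familiar from compositional optimization~\cite{ZX}.

\paragraph{Notation.} We write $\dist$ for distance, $N_X$ for the normal cone, and $P_X$ for projection. In the lower bounds, $C$ is a universal constant that may change from line to line.

\section{Penalty Oracles: Problem (I)}\label{sec:I}
\begin{algorithm}[h]\small
\caption{Projected Gradient Method with Variance Reduction for a Function $Q$}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in X$, an $\bar L$-estimator $\tilde\nabla Q$, a bound $D\ge\E Q(x_0)-\inf_XQ$, and an accuracy $\tau\le\bar L$
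\STATE Set $\eta=\tau/(4\bar L^2)$, $\alpha=8\bar L^2\eta^2$, $K=\lceil (D/\eta+\bar L^2)/\tau^2\rceil$; let $d_0$ average $\lceil1/\alpha\rceil$ samples of $\tilde\nabla Q(x_0)$
\FOR{$k=0,\dots,K-1$}
\STATE $x_{k+1}=P_X(x_k-\eta d_k)$
\STATE With one fresh sample, $d_{k+1}=\tilde\nabla Q(x_{k+1})+(1-\alpha)(d_k-\tilde\nabla Q(x_k))$
\ENDFOR
\STATE \textbf{Output:} one of $x_1,\dots,x_K$, uniformly at random
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm and the Main Result}
We use a fixed-parameter form of the method in~\cite{AW}. Run Algorithm~\ref{alg:1} on $Q=g$ with $\tau=\delta\sqrt\eps$. Then run it from the resulting point on $Q=f+g/\eps$ with $\tau=\eps$. We call this \emph{the penalty method}.

\begin{theorem}\label{th:I}
\emph{(a)} Let \eqref{A1}, \eqref{A2} and \eqref{A4} hold, with $\eps\le1$ and $\max\{G,\eps\}\le\Lambda\delta$. The penalty method attains $\E\err(\bar x)=O(\eps)$ with $O(\eps^{-5})$ calls. The constants depend only on $L$ and $\Lambda$.

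\emph{(b)} There is a universal $L$ such that, for all small $\eps$, every randomized algorithm needs $\Omega(\eps^{-5})$ calls to find an $\eps$-stationary point of some instance satisfying these assumptions with $G=1$ and $\delta=1/4$.
\end{theorem}

\begin{remark}
In the hard instance, $X$ is compact and $\tilde\nabla g$ is the gradient of a sample function with uniformly bounded value, gradient and Hessian. The bound holds even if the sample values are disclosed. The instance has $g=\frac12\|c\|^2$, but $\nabla c$ has a Lipschitz constant of order $1/\eps$. Thus Theorem~\ref{th:I} concerns smooth penalties and scalar multipliers. The next section treats uniformly smooth constraints and arbitrary multipliers.
\end{remark}

\subsection{Analysis}\label{sec:chain}
The construction has $T$ stages. Stage $i$ has a hidden unit vector $b_i\in\R^n$ and a hidden \emph{key} $u_i\in\{\pm p^{-1/2}\}^p$. The variable $v=(v^1,\dots,v^T)$ ranges over a product $V$ of unit balls of $\R^n$. Put $t_i=\langle b_i,v^i\rangle\in[-1,1]$ and $t_0=1$. The map $v\mapsto t$ has norm one, so derivative bounds in $t$ also hold in $v$.

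Fix three smooth functions with universally bounded first and second derivatives:
\begin{itemize}
\item $\chi:\R\to[0,1]$ is nondecreasing, vanishes exactly on $(-\infty,0]$, and equals $1$ on $[1,\infty)$;
\item $\ell:\R^p\to[0,1]$ equals $0$ for $\|w\|\le1/3$ and $1$ for $\|w\|\ge1/2$;
\item $\phi:\R\to[-2,2]$ is the identity on $[-1,1]$ and satisfies $\phi'\le1$.
\end{itemize}
Let $a_1(s)=\chi(4s-1)$, $a_2(s)=\chi(4s-2)$, and $S_i=\sum_{j\ge i}a_1(t_j)$. For $\nu\in(0,1/4]$, define
\begin{align*}
\theta_i&=a_2(t_{i-1})\chi(1-8S_i),& \sigma_i&=a_1(t_{i-1})\chi(2-2S_i),& u(t)&=\sum_i\sigma_iu_i,\\
F(t)&=-\sum_i a_2(t_{i-1})(1+t_i),& \bar F(t)&=F(t)+\sum_i\theta_it_i,& H(t,w)&=\sum_i\theta_i\,\ell(w-u_i)\,\nu\phi(t_i/\nu).
\end{align*}
The chain $F$ has a descent direction until its last stage is complete. The term $H$ is a lock: it cancels the slope of $F$ in the first unexplored coordinate unless $w$ is close to that stage's key.

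\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] We have $-2T\le F\le0$, $\|\nabla F\|\le C\sqrt T$, $\|\nabla^2F\|\le C$, and $|\bar F-F|\le1$. For constant vectors $\zeta_i$ of norm at most one, $\|\sum_i\sigma_i\zeta_i\|\le2$. This sum and $\bar F-F$ have first and second derivatives bounded by $C$.
\item[(b)] We have $|H|\le2\nu$, $\|\nabla_tH\|+\|\nabla^2_{tw}H\|\le C$, $\|\nabla_wH\|+\|\nabla^2_{ww}H\|\le C\nu$, and $\|\nabla^2_{tt}H\|\le C/\nu$.
\item[(c)] If $\|w-u(t)\|\le1/8$, then $H$ vanishes near $(t,w)$.
\item[(d)] If $t_T<3/4$, there is $d_v$ with $v+d_v\in V$ and $\|d_v\|\le2$, along which the directional derivatives satisfy $-C\le F'\le-1/4$ and $\|u'\|\le C$.
\item[(e)] Suppose $|t_j|<\nu$ for all $j\ge i$. Near this point, $\sigma_j=0$ for $j>i$, and $\bar F,\sigma_1,\dots,\sigma_i$ depend only on $t_1,\dots,t_{i-1}$. The function $F+H$ depends only on $w$ and $(t_j,u_j)_{j\le i}$. If $\|w-u_i\|>1/2$, it depends only on $w$ and $(t_j,u_j)_{j<i}$.
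\end{enumerate}
\end{lemma}

A \emph{coin of bias $\gamma$} for entry $j$ of $u_i$ is a $\pm1$ variable with mean $\gamma\sqrt p\,u_{ij}$. A call \emph{hits} $u_i$ if one of its points has $\|w-u_i\|\le1/2$. We say that an oracle is \emph{$(k,\gamma)$-concealing} if the following holds for each $i$. Whenever all points of a call satisfy $|t_j|<\nu$ for $j\ge i$, the answer can be simulated from $(b_j,u_j)_{j<i}$ and $k$ fresh coins of bias $\gamma$ for $u_i$, together with $(b_i,u_i)$ if the call hits $u_i$.

\begin{lemma}\label{lem:lock}
Draw all $b_i$ and $u_i$ independently and uniformly. Let $N_0=\lfloor p/(64k\gamma^2)\rfloor\ge1$, $p\ge C\log(2q/\gamma)$, and $n\ge4(qTN_0+1)T/\nu^2$. After at most $TN_0/2$ calls to a $(k,\gamma)$-concealing oracle, the output of any randomized algorithm has $|t_T|<\nu$ with probability at least $1/2$.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{th:I}(b)]
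Let $h\asymp\eps$ and $T\asymp1/h$. We minimize $y$, with $2g=(y-h(F+H))^2+h^4\|w-u(t)\|^2$ near the feasible set. Stationarity forces $|\lambda|\gtrsim1/h$, and then forces $w$ close enough to $u(t)$ to open the lock. So no point with $t_T<3/4$ is approximately stationary. The keys enter $g$ at scale $h^2$, and each costs about $h^{-4}$ samples. Appendix~\ref{app:I} gives the full proof.
\end{proof}

\section{Conditional Moment Constraints: Problem (II)}\label{sec:II}
\subsection{Algorithm and the Main Results}
Draw $z$, then two conditionally independent samples $\zeta^1,\zeta^2$. Under~\eqref{A3},
\begin{equation}\label{eq:double}
\tilde\nabla g(x)=\tilde\nabla c(x,z,\zeta^1)\,\tilde c(x,z,\zeta^2),\qquad \tilde M(x)=\tilde\nabla c(x,z,\zeta^1)\,\tilde\nabla c(x,z,\zeta^2)^\top
\end{equation}
are $2L^2$-estimators of $\nabla g$ and of $M(x)=\E_z[\nabla c(x,z)\nabla c(x,z)^\top]$, the latter in Frobenius norm. An algorithm can now do much more than form $\tilde\nabla g$. For instance, it can estimate individual constraints and update multipliers for them. In the worst case this does not help.

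\begin{theorem}\label{th:II}
\emph{(a)} Let \eqref{A1}, \eqref{A3} and \eqref{A4} hold, with $\eps\le1$ and $\max\{G,\eps\}\le\Lambda\delta$. The penalty method attains $\E\err(\bar x)=O(\eps)$ with $O(\eps^{-5})$ calls. The constants depend only on $L$ and $\Lambda$.

\emph{(b)} There are universal $L,C$ with the following property. Let $\eps\le1/C$ and $C\eps\le\delta\le1$, and let $m$ be even with $C\log(1/\eps)\le m\le\delta^{-2}$. Every randomized algorithm needs $\Omega(m\eps^{-3})$ calls to find an $\eps$-stationary point of some instance with $m$ constraints and $G=2\delta$ that satisfies these assumptions.
\end{theorem}

Taking $\delta\asymp\eps$ and $m\asymp\eps^{-2}$ shows that the complexity of the class $\Lambda=2$ is $\Theta(\eps^{-5})$. Repeating constraints gives instances with larger or infinite index sets.

These instances become ill conditioned as $\eps\to0$, and the next result shows that they must. Algorithm~\ref{alg:2} represents the multiplier by a vector $\mu\in\R^d$, through
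\begin{equation}\label{eq:mult}
\lambda(z)=\kappa\,c(x,z)+\langle\nabla c(x,z),\mu\rangle .
\end{equation}
Its constants are
\[
R=4L/\delta^2,\qquad r_0=\delta^3/(64L^2),\qquad \kappa=2(L+L^2R)/(\delta r_0),
\]
and $\operatorname{clip}$ denotes projection onto the ball of radius $R$.

\begin{algorithm}[h]\small
\caption{Single-Loop Method with Multipliers in the Primal Space}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in X$ and $\rho,\eta,\alpha,K$. Write $\tilde\Phi=(\tilde\nabla f,\tilde\nabla g,\tilde M)$.
\STATE Let $\Phi_0=(d^f_0,s_0,M_0)$ average $\lceil1/\alpha\rceil$ samples of $\tilde\Phi(x_0)$
\FOR{$k=0,\dots,K-1$}
\STATE $\mu_k=\operatorname{clip}(\rho s_k)$ and $x_{k+1}=P_X\big(x_k-\eta(d^f_k+\kappa s_k+M_k\mu_k)\big)$
\STATE With one fresh sample, $\Phi_{k+1}=(d^f_{k+1},s_{k+1},M_{k+1})=\tilde\Phi(x_{k+1})+(1-\alpha)(\Phi_k-\tilde\Phi(x_k))$
\ENDFOR
\STATE \textbf{Output:} one of $x_1,\dots,x_K$, uniformly at random
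\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fast}
Let \eqref{A1}, \eqref{A3} and \eqref{A4} hold. There are $C_1,C_2$ such that, for small $\eps$, Algorithm~\ref{alg:2} with $\rho=1/\eps$, $\eta=\eps/C_1$, $\alpha=C_2\eta^2$ and $K=\lceil\eps^{-3}\rceil$ attains $\E\err(\bar x)=O(\eps)$ with $O(\eps^{-3})$ calls. All constants depend only on $L$ and $\delta$.
\end{theorem}

\begin{remark}
Each iteration takes three calls, one projection onto $X$, and $O(d^2)$ arithmetic. The starting point is arbitrary and the constraints may be redundant. We have not determined the sharp dependence on $\delta$ between the regimes of Theorems~\ref{th:II} and~\ref{th:fast}.
\end{remark}

\subsection{Analysis}
By~\eqref{A4}, the $d$ equations $\nabla g(x)=0$ describe the feasible set, and $M$ approximates their Jacobian near that set. The next lemma shows that this reformulation tolerates an error in $\nabla g$ without amplifying it by $\rho$.

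\begin{lemma}\label{lem:reg}
Under the assumptions of Theorem~\ref{th:fast}, let $x\in X$, $s\in\R^d$, $\mu=\operatorname{clip}(\rho s)$, and $\Gamma=\dist(\nabla f(x)+\kappa\nabla g(x)+M(x)\mu,-N_X(x))$. Then
\[
LR\|c(x)\|\le\frac{\Gamma}{16}+\frac{LR}{\delta}\Big(\frac R\rho+8\|s-\nabla g(x)\|\Big).
\]
\end{lemma}

\begin{proof}[Proof sketch of Theorems~\ref{th:II}(b) and~\ref{th:fast}]
For the lower bound, each constraint carries one entry of the current key at amplitude $h\asymp\eps$. Each of the $1/h$ stages then costs about $m/h^2$ calls. For the upper bound, the potential function penalizes the estimate $s_k$, which the algorithm knows exactly. By Lemma~\ref{lem:reg}, this estimate needs accuracy only $\eps$, while the penalty method needs $\nabla g$ to accuracy $\eps^2$. See Appendix~\ref{app:II}.
\end{proof}

\section{Extensions}
Both results of this section are proved in Appendix~\ref{app:ext}.

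\subsection{Bounded Variance Alone}
\begin{theorem}\label{th:seven}
In Problem \emph{(I)}, replace the mean-square Lipschitz conditions of \eqref{A1} and \eqref{A2} by $L$-Lipschitz continuity of $\nabla f$ and $\nabla g$. Both parts of Theorem~\ref{th:I} then hold with $\eps^{-7}$ in place of $\eps^{-5}$, where the penalty method uses fresh minibatches.
\end{theorem}

\subsection{Inequality Constraints: Problem (III)}\label{sec:III}
For inequalities, the lower bound holds with a constraint qualification that does not deteriorate with $\eps$.

\begin{theorem}\label{th:III}
There are universal $L,C$ with the following property. Let $\eps\le1/C$, and let $m$ be even with $C\log(1/\eps)\le m\le(C\eps)^{-2}$. Every randomized algorithm needs $\Omega(m\eps^{-3})$ calls to find an $\eps$-stationary point of some instance of \emph{(III)} with $m$ constraints that satisfies \eqref{A1} and \eqref{A3}. In this instance there is a unit vector $\bar d$ with $\langle\nabla c(x,z),\bar d\rangle=-1$ for all $x,z$, and $x+\bar d\in X$ whenever $\max_zc(x,z)\ge-1$.
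\end{theorem}

In particular, no bound that is independent of $m$ can improve on $\eps^{-5}$. We do not prove a matching upper bound. The estimator~\eqref{eq:double} has no unbiased counterpart for $\|c_+\|^2$.

\appendix
\section{Preliminaries}
\subsection{Normal cones and variance control}
Call $d\ne0$ \emph{admissible} at $x$ if $x+sd\in X$ for small $s>0$. For such $d$ and any vector $a$,
\begin{equation}\label{eq:test}
\dist(a,-N_X(x))\ge-\langle a,d\rangle/\|d\|.
\end{equation}
If $x_{k+1}=P_X(x_k-\eta d_k)$ and $\Delta_k=x_{k+1}-x_k$, then $d_k+\Delta_k/\eta\in-N_X(x_{k+1})$. Hence
\begin{equation}\label{eq:proj}
\langle d_k,\Delta_k\rangle\le-\|\Delta_k\|^2/\eta,\qquad \dist(a,-N_X(x_{k+1}))\le\|a-d_k\|+\|\Delta_k\|/\eta.
\end{equation}

Both algorithms apply the same recursion to an $\bar L$-estimator $\tilde\Phi$. The error at step $k+1$ is $1-\alpha$ times the previous error, plus the conditionally centered version of $\alpha\tilde\Phi(x_{k+1})+(1-\alpha)(\tilde\Phi(x_{k+1})-\tilde\Phi(x_k))$. The error norms $e_k$ therefore satisfy
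\[
\E e_{k+1}^2\le(1-\alpha)\E e_k^2+2\bar L^2\E\|\Delta_k\|^2+2\alpha^2\bar L^2,\qquad \E e_0^2\le\alpha\bar L^2.
\]
With $\mathcal S=\eta^{-2}\sum_{k<K}\E\|\Delta_k\|^2$ and $\mathcal E=\sum_{k<K}\E e_k^2$, summation gives
\begin{equation}\label{eq:storm}
\mathcal E\le\bar L^2+(2\bar L^2\eta^2/\alpha)\,\mathcal S+2\alpha\bar L^2K.
\end{equation}

\subsection{Properties of the chain}
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(a), (b). The partial derivatives of $F$ are bounded, and its Hessian is tridiagonal with bounded entries. Since $a_1\ge0$ has a bounded second derivative, $(a_1')^2\le Ca_1$. Thus $\|\nabla S_i\|^2\le CS_i$, while $\nabla^2S_i$ is diagonal and bounded. It follows that $\chi(1-8S_i)$ and $N_i:=\chi(2-2S_i)$ have bounded first and second derivatives. They vanish with their derivatives when $S_i\ge1$.

If $\theta_i\ne0$, then $t_{i-1}>1/2$ and $t_j<1/2$ for all $j\ge i$. At most one $i$ has this property, and the other $\theta_i$ vanish with their derivatives. The product rule now gives the claims for $\bar F-F$ and $H$.

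The set $I=\{i:S_i<1\}$ is a final segment of $\{1,\dots,T\}$. Therefore $\sum_{i\in I}a_1(t_{i-1})\le2$ and $\sum_{i\in I}a_1'(t_{i-1})^2\le C$. For scalars $|\zeta_i|\le1$, these inequalities bound the value and gradient of $\sum_i\zeta_ia_1(t_{i-1})N_i$. Its Hessian is a bounded diagonal matrix, plus $\sum_{i\in I}\zeta_ia_1(t_{i-1})\nabla^2N_i$, plus $B+B^\top$. Here row $i-1$ of $B$ is $\zeta_ia_1'(t_{i-1})\nabla N_i^\top$, so $\|B\|_F\le C$. For vector coefficients, take inner products with a unit vector.

(c). If $\theta_i\ne0$, then $\sigma_i=1$, $\sigma_j=0$ for $j<i$, and $\sum_{j>i}\sigma_j\le S_i<1/8$. So $\|u(t)-u_i\|\le1/8$. On the open set $\|w-u(t)\|<1/5$ this gives $\|w-u_i\|<1/3$, and hence $H=0$.

(d). Let $j$ be the first index with $t_j<3/4$, and move block $j$ along $b_j-v^j$. Then $t_j'=1-t_j\in[1/4,2]$ and $\partial_jF\le-a_2(t_{j-1})=-1$. Part (a) bounds $u'$.

(e). Near the point, $a_1(t_j)=a_2(t_j)=0$ for $j\ge i$. So all terms of index greater than $i$ vanish, and $\theta_i=a_2(t_{i-1})$. The terms of index $i$ sum to $-a_2(t_{i-1})$ in $\bar F$, and to $-a_2(t_{i-1})\big(1+(1-\ell(w-u_i))t_i\big)$ in $F+H$. Terms of smaller index do not involve stage $i$ or later stages.
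\end{proof}

\subsection{The cost of finding the keys}
\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Run the algorithm against a simulator that starts in stage $1$. In stage $i$ it answers by the simulation rule for $i$, without checking the condition on the $t_j$. Extend that rule arbitrarily to inputs on which it is undefined. A hit on $u_i$ ends stage $i$. Call a point produced in stage $i$ \emph{lucky} if $|t_j|\ge\nu$ for some $j\ge i$. The real and simulated runs can be coupled to agree until a lucky point occurs or stage $T$ ends.

In the simulation, $b_j$ is unused until the call that ends stage $j$ has been made. For $v^j$ independent of $b_j$ we have $\E\langle b_j,v^j\rangle^2\le1/n$. By Chebyshev's inequality and a union bound, a query or the output is lucky with probability at most $(qTN_0+1)T/(n\nu^2)\le1/4$.

Now condition on the history at the start of stage $i$, under which $u_i$ is uniform. Continue for up to $N_0$ calls, always answering as if there were no hit. Let $E$ be the event that one of these calls hits $u_i$. This is exactly the event that stage $i$ ends within $N_0$ calls. Let $\mathbb P$ be the joint law of $u_i$ and this continuation, and let $\mathbb Q$ be the same law with fair coins. Each coin contributes at most $\gamma^2$ to the relative entropy, so the chain rule gives
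\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le N_0k\gamma^2\le p/64.
\]
Under $\mathbb Q$ the queries are independent of $u_i$. A hit requires $w\ne0$ and $\langle w/\|w\|,u_i\rangle\ge\sqrt3/2$. Hoeffding's inequality and the assumption on $p$ give $\mathbb Q(E)\le qN_0e^{-3p/8}\le e^{-p/4}$. By data processing,
\[
\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2 .
\]
Thus $\mathbb P(E)\le1/16+(4\log2)/p\le1/8$.

To finish all stages in $TN_0/2$ calls, at least $T/2$ stages must each end within $N_0$ calls. By Markov's inequality this has probability at most $1/4$. With probability at least $1/2$, therefore, stage $T$ has not ended and no point is lucky. On that event the output has $|t_T|<\nu$.
\end{proof}

\paragraph{Convention for the lower bounds.} We set $h=C_0\eps$ and $T=\lfloor1/h\rfloor$, and assume that $h$ is below a small universal constant. Each proof establishes
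\begin{equation}\label{eq:goal}
t_T<3/4\quad\Longrightarrow\quad\err(x)\ge h/C,
\end{equation}
with $C$ independent of $C_0$. Choose $C_0>2C$. If the output has $t_T<3/4$ with probability at least $1/2$, then $\E\err(\bar x)>\eps$. By averaging, this holds for some fixed choice of the hidden vectors.

\section{Penalty Oracles: Problem (I)}\label{app:I}
\subsection{Upper bound}
\begin{proof}[Proof of Theorem~\ref{th:I}(a)]
Consider Algorithm~\ref{alg:1}. Smoothness, \eqref{eq:proj}, Young's inequality and $\eta\le1/(2\bar L)$ give
\begin{equation}\label{eq:descent}
Q(x_{k+1})\le Q(x_k)-\frac{\|\Delta_k\|^2}{2\eta}+\eta e_k^2,\qquad
\dist(\nabla Q(x_{k+1}),-N_X(x_{k+1}))\le e_k+\frac{2\|\Delta_k\|}{\eta}.
\end{equation}
Hence $\mathcal S/2\le D/\eta+\mathcal E$, while \eqref{eq:storm} reads $\mathcal E\le\bar L^2+\mathcal S/4+K\tau^2$. It follows that $\mathcal S\le8K\tau^2$ and $\mathcal E\le4K\tau^2$. The output has $\E\,\dist^2(\nabla Q,-N_X)\le64\tau^2$, after $O(D\bar L^2\tau^{-3}+\bar L^2\tau^{-2})$ calls.

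By~\eqref{A4}, the first run returns a point with $\E g\le32\eps$. It costs $O(\eps^{-9/2})$ calls because $\delta\ge\eps/\Lambda$. In the second run we may take $D=2L+32$ and $\bar L=2L/\eps$, so it costs $O(\eps^{-5})$. Its expected stationarity residual is at most $8\eps$. By~\eqref{A4} again, $\E\sqrt{2g(\bar x)}\le\eps(G+8\eps)/\delta\le9\Lambda\eps$.
\end{proof}

\subsection{Lower bound}
The lock has large curvature. The next lemma confines it to a thin layer, where squaring the residual restores smoothness. Fix a smooth, compactly supported $\psi:\R\to[0,1]$ with $\psi=1$ on $[-6,6]$ and $|\psi'|\le1/8$.

\begin{lemma}\label{lem:tube}
Let $F_0$ and $W$ be smooth functions that do not depend on $y\in[-8,8]$. Suppose $h|F_0|\le6$, $|W|\le4$, and that $h\|\nabla F_0\|$, $h\|\nabla^2F_0\|$, $h\|\nabla W\|$ and $h^2\|\nabla^2W\|$ are at most $C$. Put
\[
\bar r=y-hF_0,\qquad r=\bar r+h\psi(\bar r/h)W.
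\]
Then $r$, $\nabla r$ and $\nabla^2(r^2)$ are bounded by a universal constant. Also $\partial_yr\ge1/2$, and $\pm r\ge1$ at $y=\pm8$. Near any point with $|r|\le h$, we have $r=y-h(F_0-W)$.
\end{lemma}
\begin{proof}
Differentiation gives $\|\nabla r\|\le C$ and $\partial_yr=1+\psi'W\ge1/2$. On the support of $\psi(\bar r/h)$ we have $|r|\le Ch$ and $\|\nabla^2r\|\le C/h$. Elsewhere $r=\bar r$ is bounded and has a bounded Hessian. So $r\nabla^2r$ is bounded everywhere. The last two claims follow from $|r-\bar r|\le4h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:I}(b)]
\emph{The instance.} Take $p=\lceil C\log(1/\eps)\rceil$ and $x=(y,\omega,v)$, with $|y|\le8$, $\|\omega\|\le1$ and $v\in V$. Put $w=\omega/h^2$ and $\nu=c_1h^2$. Define $r$ by Lemma~\ref{lem:tube} with $F_0=\bar F$ and $W=\bar F-F-H$. Lemma~\ref{lem:chain}(b) gives $\|\nabla_\omega r\|\le Cc_1h$. We fix the universal constant $c_1$ so that $\|\nabla_\omega r\|\le h/48$. The hypotheses of Lemma~\ref{lem:tube} then follow from Lemma~\ref{lem:chain}(a),(b). Set
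\[
f(x)=y,\qquad e=\omega-h^2u(t),\qquad g=\tfrac12(r^2+\|e\|^2).
\]

\emph{The oracle.} Let $\zeta_i\in\{\pm1\}^p$ consist of independent coins of bias $h^2$ for $u_i$. Then $U=p^{-1/2}\sum_i\sigma_i\zeta_i$ has mean $h^2u(t)$. With an independent copy $U'$, the oracle returns the value and gradient of
\[
\tilde g=\tfrac12r^2+\tfrac12\langle\omega-U,\omega-U'\rangle .
\]
This function has mean $g$, and its value, gradient and Hessian are universally bounded. So \eqref{A1} and \eqref{A2} hold. Since $r$ is a function of $y$, $\bar F$ and $F+H$, Lemma~\ref{lem:chain}(e) shows that the oracle is $(2p,h^2)$-concealing.

\emph{Regularity.} Let $\Gamma=\dist(\nabla g,-N_X)$. Apply \eqref{eq:test} to the directions $(-r,0,0)$ and $(0,-e,0)$, which are admissible when nonzero. They give $\Gamma\ge|r|/2$ and $\Gamma\ge\|e\|-|r|$. Hence $\sqrt{2g}\le4\Gamma$.

\emph{No early stationary point.} Suppose that $t_T<3/4$, $\sqrt{2g}\le h$, and $\dist(\nabla f+\lambda\nabla g,-N_X)\le h/32$. Then $y$ and $\omega$ are interior, and $r=y-h(F+H)$ nearby. The $y$-component gives $|1+\lambda r|\le1/2$, so $|\lambda|\ge1/(2h)$ and $|\lambda r|\le3/2$. The $\omega$-component gives
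\[
|\lambda|\,\|e\|\le\frac h{32}+\frac32\cdot\frac h{48}=\frac h{16}.
\]
Thus $\|w-u(t)\|=\|e\|/h^2\le1/8$, and $H$ vanishes nearby. Take $d_v$ from Lemma~\ref{lem:chain}(d). The admissible direction $d=(hF',h^2u',d_v)$ has $\|d\|\le C$, $\langle\nabla g,d\rangle=0$, and $\langle\nabla f,d\rangle\le-h/4$. By \eqref{eq:test}, the residual is at least $h/C$. This proves~\eqref{eq:goal}.

Lemma~\ref{lem:lock} applies with $N_0=\lfloor h^{-4}/128\rfloor$, and $TN_0/2=\Omega(\eps^{-5})$.
\end{proof}

\section{Conditional Moment Constraints: Problem (II)}\label{app:II}
\subsection{Bounds for a given multiplier size}
\begin{proof}[Proof of Theorem~\ref{th:II}]
Part (a) is Theorem~\ref{th:I}(a) with the estimator~\eqref{eq:double} and the multiplier $\lambda(z)=c(\bar x,z)/\eps$. We prove (b).

\emph{The instance.} Let $p=m/2$, $\nu=h$ and $\beta=2\delta\ge h$, so that $\beta\sqrt p\le\sqrt2$. Take $x=(y,\omega,v)$ with $|y|\le3/\beta$, $\|\omega\|\le3h/\beta$ and $v\in V$. Put $w=\beta\omega/h$ and
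\[
f=\beta y,\qquad r=\beta y-h(F+H),\qquad e=\beta\omega-hu(t),\qquad c_{j,\pm}=\sqrt p\,e_j\pm r\quad(1\le j\le p).
\]
With $z$ uniform on these $m$ constraints, $\|c\|^2=r^2+\|e\|^2$.

\emph{The oracle.} For the index $(j,\pm)$, draw coins $\zeta_i$ of bias $h$ for entry $j$ of each key. Return the value and gradient of
\[
\tilde c=\beta\sqrt p\,\omega_j-\sum_i\sigma_i\zeta_i\pm r .
\]
This oracle is unbiased, and it is $(1,h)$-concealing by Lemma~\ref{lem:chain}(e). The $tt$, $t\omega$ and $\omega\omega$ blocks of $\nabla^2r$ are bounded by $C$, $C\beta$ and $C\beta^2$. Together with Lemma~\ref{lem:chain}(a),(b), this bounds the value, gradient and Hessian of $\tilde c$ by a universal constant. So \eqref{A1} and \eqref{A3} hold.

\emph{Regularity.} We have $\|\nabla_\omega r\|\le Ch\beta\le\beta/4$. At an infeasible point, the direction $d=(-r,-e,0)/\beta$ is admissible and has norm $\|c\|/\beta$. Moreover,
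\[
\langle\nabla g,d\rangle\le-\|c\|^2+\tfrac14|r|\,\|e\|\le-\tfrac12\|c\|^2 .
\]
Thus \eqref{eq:test} gives \eqref{A4}.

\emph{No early stationary point.} Let $t_T<3/4$ and $\|c\|\le h/8$. Then $y$ and $\omega$ are interior, and $H$ vanishes nearby. The admissible direction $d=(hF'/\beta,hu'/\beta,d_v)$ has norm at most $C$. It is orthogonal to every constraint gradient, and $\langle\nabla f,d\rangle\le-h/4$. This proves~\eqref{eq:goal}, whatever the multiplier.

Lemma~\ref{lem:lock} applies with $N_0=\lfloor p/(64h^2)\rfloor$, and $TN_0/2=\Omega(m\eps^{-3})$.
\end{proof}

\subsection{Feasibility from an inexact estimate}
Define $J(x):\R^d\to L^2$ by $(J(x)d)(z)=\langle\nabla c(x,z),d\rangle$. Then $\|J\|\le L$, $J$ is $L$-Lipschitz, $\nabla g=J^*c$, and $M=J^*J$. We use the standard consequence of~\eqref{A4} that every $x\in X$ is within $\|c(x)\|/\delta$ of a feasible point. To verify it, take $\delta'<\delta$ and minimize $\|c(\cdot)\|+\delta'\|\cdot-x\|$ over $X$. By~\eqref{A4} the minimizer is feasible, and its distance from $x$ is at most $\|c(x)\|/\delta'$. Now let $\delta'\uparrow\delta$.

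\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Write $e=\|s-\nabla g\|$, and note that $\|\nabla g\|\ge\delta\|c\|$. If $\|c\|\ge r_0$, then
\[
\Gamma\ge\kappa\delta\|c\|-L-L^2R\ge\tfrac12\kappa\delta\|c\|\ge16LR\|c\|.
\]
If $\|\nabla g\|\le R/\rho+8e$, the claim is immediate.

In the remaining case, $\|c\|<r_0$, $e\le\|\nabla g\|/8$, and $\mu=Rs/\|s\|$. Choose a feasible $x'$ such that $d=x-x'$ has norm at most $\|c\|/\delta$. Then
\[
\|Jd-c\|\le\tfrac L2\|d\|^2\le\frac{\delta\|c\|}{128L}.
\]
It follows that $\langle\nabla g,d\rangle=\langle c,Jd\rangle\ge0$ and $\|Md-\nabla g\|\le\|\nabla g\|/4$. Therefore
\[
\langle M\mu,d\rangle\ge R\big(\|s\|-e-\tfrac14\|\nabla g\|\big)\ge\tfrac R2\|\nabla g\|\ge\tfrac12R\delta^2\|d\|=2L\|d\|.
\]
Applying \eqref{eq:test} to $-d$ gives $\Gamma\ge L$. Finally, $LR\|c\|\le LRr_0=\delta/16\le\Gamma/16$.
\end{proof}

\subsection{The bound for fixed regularity}
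\begin{proof}[Proof of Theorem~\ref{th:fast}]
In this proof, constants depend on $L$ and $\delta$. The map $\tilde\Phi$ is an $\bar L$-estimator of $\Phi=(\nabla f,\nabla g,M)$ with $\bar L=3L^2$. Let $e_k=\|\Phi_k-\Phi(x_k)\|$, and let $\Gamma_k$ be the quantity $\Gamma$ of Lemma~\ref{lem:reg} at $(x_{k+1},s_k)$. By \eqref{eq:proj} and that lemma,
\begin{equation}\label{eq:res}
\Gamma_k\le\frac{\|\Delta_k\|}{\eta}+C(\|\Delta_k\|+e_k),\qquad
LR\|c(x_{k+1})\|\le\frac{\|\Delta_k\|}{16\eta}+C(\|\Delta_k\|+e_k+\eps).
\end{equation}

Let $\varphi(s)=\max_{\|\mu\|\le R}\{\langle\mu,s\rangle-\|\mu\|^2/(2\rho)\}$. This Huber function satisfies $0\le\varphi(s)\le R\|s\|$, and its gradient $\operatorname{clip}(\rho s)$ is $\rho$-Lipschitz. Our potential is
\[
Y_k=f(x_k)+\kappa g(x_k)+\varphi(s_k).
\]
It satisfies $Y_k\ge-L$ and $\E Y_0\le C$. Let $\E_k$ condition on the history through $x_{k+1}$. The recursion gives
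\begin{align*}
\E_k[s_{k+1}-s_k]&=\nabla g(x_{k+1})-\nabla g(x_k)-\alpha(s_k-\nabla g(x_k)),\\
\E_k\|s_{k+1}-s_k\|^2&\le C(\|\Delta_k\|^2+\alpha^2+\alpha^2e_k^2).
\end{align*}
From $\nabla g=J^*c$ we also have
\[
\|\nabla g(x_{k+1})-\nabla g(x_k)-M(x_k)\Delta_k\|\le L\|c(x_{k+1})\|\|\Delta_k\|+\tfrac12L^2\|\Delta_k\|^2 .
\]
The smoothness inequalities for $f$, $g$ and $\varphi$ now yield
\begin{align*}
\E_kY_{k+1}-Y_k\le{}&\langle\nabla f(x_k)+\kappa\nabla g(x_k)+M(x_k)\mu_k,\Delta_k\rangle+LR\|c(x_{k+1})\|\|\Delta_k\|\\
&+\alpha Re_k+C\rho(\|\Delta_k\|^2+\alpha^2+\alpha^2e_k^2).
\end{align*}
By \eqref{eq:proj}, the inner product is at most $-\|\Delta_k\|^2/\eta+Ce_k\|\Delta_k\|$. Substitute \eqref{eq:res}, and choose $C_1$ so large that $C\rho\le1/(8\eta)$. Whenever $\alpha\le\eta$, Young's inequality gives
\[
\E_kY_{k+1}-Y_k\le-\frac{\|\Delta_k\|^2}{2\eta}+C'\eta\Big(e_k^2+\eps^2+\frac{\alpha^2}{\eta^2}\Big),
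\]
where $C'$ does not depend on $\alpha$.

Take $C_2=8C'\bar L^2$, so that $\alpha\le\eta$ for small $\eps$. Summing gives $\mathcal S/2\le C'\mathcal E+O(K\eps^2)$, while \eqref{eq:storm} gives $C'\mathcal E\le\mathcal S/4+O(K\eps^2)$. Thus $\mathcal S$ and $\mathcal E$ are $O(K\eps^2)$. The quantity $\Gamma_k$ is the stationarity residual at $x_{k+1}$ for the multiplier~\eqref{eq:mult}. The result follows from \eqref{eq:res} and Jensen's inequality.
\end{proof}

\section{Extensions}\label{app:ext}
\subsection{Bounded variance alone}
\begin{proof}[Proof of Theorem~\ref{th:seven}]
For the upper bound, use $\eta=1/(2\bar L)$ and fresh minibatches of size $\lceil\bar L^2/\tau^2\rceil$ in Algorithm~\ref{alg:1}. By \eqref{eq:descent}, $\lceil2D\bar L/\tau^2\rceil$ iterations give the same guarantee as before. The two runs cost $O(\eps^{-6})$ and $O(\eps^{-7})$.

\emph{The instance.} For the lower bound, we replace each key by a short chain. Let $\nu=h^2$ and $T'=\lfloor1/\nu\rfloor$. Stage $i$ receives $T'$ further blocks $v^{ij}$, each in a ball of radius $\nu$, with independent hidden unit vectors $b_{ij}$. Put $\tau^i_j=\langle b_{ij},v^{ij}\rangle/\nu$ and $\tau^i_0=1$. Writing $F(\tau^i)$ for the chain of length $T'$, define
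\begin{gather*}
B_i=2+\nu F(\tau^i)+\nu\big(1-a_2(\tau^i_{T'})\big)\big(2+\phi(t_i/\nu)\big)\in[0,3],\\
F_0=\bar F(t)-3\sum_ia_2(t_{i-1}),\qquad W=\sum_i\theta_i(t_i-B_i).
\end{gather*}
At most one term of $W$ is active at any point, so $\|\nabla W\|\le C\sqrt{T'}\le C/h$ and $\|\nabla^2W\|\le C/\nu$. Take $r$ from Lemma~\ref{lem:tube}, and set $f=y$ and $g=r^2/2$. That lemma gives smoothness, and \eqref{A4} with $\delta=1/2$.

\emph{No early stationary point.} If $|r|\le h$, then $r=y-h\hat F$ nearby, where
\[
\hat F=F(t)-3\sum_ia_2(t_{i-1})+\sum_i\theta_iB_i .
\]
Suppose $t_T<3/4$, and let $j$ be the first index with $t_j<3/4$. We have $\partial_{t_j}\theta_i\le0$ for $i\le j$, and $B_{j+1}\partial_{t_j}\theta_{j+1}\le3a_2'(t_j)$ if $j<T$. Hence
\[
\partial_{t_j}\hat F\le-1+\theta_j\big(1-a_2(\tau^j_{T'})\big).
\]
If the right side is at most $-1/2$, move $v^j$ toward $b_j$. Otherwise $\theta_j>1/2$ and $\tau^j_{T'}<3/4$. In that case use the direction of Lemma~\ref{lem:chain}(d) for $\tau^j$, scaled by $\nu$; the last term of $B_j$ does not increase along it. Either way we obtain an admissible $d_v$ with $\hat F'\le-\|d_v\|/16$. The direction $(h\hat F',d_v)$ is orthogonal to $\nabla g$, so \eqref{eq:test} proves \eqref{eq:goal}.

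\emph{The oracle.} List the $N=T(T'+1)$ hidden coordinates in the order $\tau^1,t_1,\tau^2,t_2,\dots,t_T$. At a query, let $l$ be the last position whose coordinate has absolute value at least $\nu$, with $l=0$ if there is none. A subscript $l$ on a function means that all later coordinates are replaced by zero.

If $l<N$, then near the query $\bar r=\bar r_l$. Also, $W-W_l$ equals $\nu\theta_ia_2(\tau^i_{j-1})\tau^i_j$ if the next coordinate is $\tau^i_j$, and equals $\theta_ia_2(\tau^i_{T'})t_i$ if it is $t_i$. In both cases $|W-W_l|\le\nu$ and $\|\nabla(W-W_l)\|\le C$. So $|r-r_l|\le h^3$ and $\|\nabla(r-r_l)\|\le Ch$. These differences vanish unless $|r|\le Ch$, and therefore $\|\nabla g-\nabla g_l\|\le Ch^2$. The oracle draws $\xi\sim\mathrm{Bernoulli}(h^4)$ and returns
\[
\nabla g_l+\xi h^{-4}(\nabla g-\nabla g_l).
\]
It is unbiased and has variance at most $C$.

\emph{Progress.} The answer involves only the first $l+\xi$ hidden vectors. Simulate it by disclosing one more vector whenever $\xi=1$. As in Lemma~\ref{lem:lock}, for $n$ large enough, with probability at least $3/4$ no query or output has an undisclosed coordinate of absolute value $\nu$ or more. In $N/(4h^4)$ calls, all $N$ vectors are disclosed with probability at most $1/4$, by Markov's inequality. So the output has $|t_T|<\nu$ with probability at least $1/2$. Since $N\asymp h^{-3}$, the bound is $\Omega(\eps^{-7})$.
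\end{proof}

\subsection{Inequality constraints}
\begin{proof}[Proof of Theorem~\ref{th:III}]
Let $p=m/2\le h^{-2}$ and $\nu=h$. Take $x=(y,w,v)$ with $|y|\le10$, $\|w\|\le3$ and $v\in V$. Set
\[
f=y,\qquad r=y-h(F+H),\qquad e=h(w-u(t)),\qquad c_{j,\pm}=\pm\sqrt p\,e_j-r .
\]
With coins $\zeta_i$ of bias $h$ for entry $j$, use $\tilde c=\pm(h\sqrt p\,w_j-\sum_i\sigma_i\zeta_i)-r$. As in Theorem~\ref{th:II}, this oracle satisfies \eqref{A3} and is $(1,h)$-concealing. Every constraint has derivative $-1$ in $y$. Since $\sqrt p\,|e_j|\le5$, a constraint value of at least $-1$ forces $y\le9$. So $\bar d=(1,0,0)$ has the stated properties.

It remains to prove \eqref{eq:goal}. Suppose $t_T<3/4$, and that for some $\lambda\ge0$ the violation, stationarity and complementarity terms are each at most $\tau=h/240$. The root mean square of $(\sqrt p\,|e_j|-r)_+$ over $j$ is then at most $\sqrt2\,\tau$. This gives $r\ge-\sqrt2\,\tau$ and $\|e\|\le r+3\tau$. In particular $y>-10$, so the direction $(-1,0,0)$ is admissible, and \eqref{eq:test} gives $\E_z\lambda\ge1/2$.

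Next consider the direction $(0,u(t)-w,0)$, which has norm at most $5$. Along it, the derivative of $c_{j,\pm}$ is at most $-c_{j,\pm}-r+Ch\|e\|$, and $Ch\le1/2$. Stationarity and complementarity give
\[
-5\tau\le\tau-(\E_z\lambda)\big(\tfrac12\|e\|-3\tau\big).
\]
Hence $\|e\|\le30\tau=h/8$. So $w$ is interior and $H$ vanishes nearby. The admissible direction $(hF',u',d_v)$ has norm at most $C$, is orthogonal to all constraint gradients, and decreases $f$ at rate at least $h/4$. This proves \eqref{eq:goal}, and Lemma~\ref{lem:lock} gives the bound $\Omega(m\eps^{-3})$.
\end{proof}
\end{document}
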